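# Sharp Step-Size Conditions for Two Time-Scale Zeroth-Order Optimization of Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two time-scale Gaussian smoothing method of Paul and Bhatnagar for minimizing a Lipschitz function over a compact convex set from function values of bounded variance. Let $\alpha_n$ and $\beta_n$ be the slow and fast step-sizes, and let $\lambda_n$ be the smoothing parameter. For schedules that vary regularly, we prove almost sure convergence to the Clarke stationary set when $\lambda_n\to0$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2/[\lambda_n^2(\lambda_n+\alpha_n/\beta_n)]<\infty$. This is strictly weaker than the earlier requirement $\sum\beta_n^2/\lambda_n^2<\infty$, and it needs no chain rule, Sard condition or weak convexity. We then show that the new condition is necessary for power-law schedules in every dimension $d\ge2$, including at the critical exponents. For constant smoothing, we remove the one-sided Lipschitz assumption of the earlier theorem. Finally, we show that some regularity of the schedule is indispensable: an oscillating $\lambda_n$ can prevent convergence even with exact function values.

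## I. Introduction

Let $\mathcal X\subset\mathbb R^d$ be nonempty, compact and convex. Our subject is the problem

$$\min_{x\in\mathcal X} f(x):=\mathbb E[F(x,\zeta)],\tag{1}$$

where $f$ is only known to be Lipschitz and the algorithm sees only samples of $F$.

Almost sure convergence theorems for non-smooth non-convex problems usually ask more of $f$. Stochastic subgradient methods, with or without averaging, converge under a chain rule together with a Sard-type condition on the stationary values [2], [3]. Another line of work assumes weak convexity [4], [5]. Without such structure, subgradient dynamics can cycle [6], [7].

Finite-difference methods go back to Kiefer and Wolfowitz [8], whose noise condition reads $\sum\alpha_n^2/\lambda_n^2<\infty$. Randomized versions for Lipschitz functions were developed by Gupal (see [9]), and Gaussian smoothing was analyzed in [10]. For Goldstein stationarity, query complexity of order $d\delta^{-1}\epsilon^{-3}$, up to logarithms, is now known with and without constraints [11]–[13]. Those results evaluate one Lipschitz sample function at two points, and they concern a selected output of a finite run. The direct search method of [14] reaches Clarke stationarity along refining subsequences.

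The closest work is that of Paul and Bhatnagar [1]. Their method averages Gaussian difference quotients with step-size $\beta_n$ and takes projected steps of size $\alpha_n=o(\beta_n)$. For constant smoothing, their Theorem 3 gives convergence to a neighborhood of the Clarke stationary set under a one-sided Lipschitz condition on $\partial f$. For $\lambda_n\to0$, their Theorem 4 asserts convergence to that set when $\sum\beta_n^2/\lambda_n^2<\infty$.

Two ingredients of that analysis are unavailable for general Lipschitz functions. One is a bias bound uniform in $x$: for $f(x)=|x|$, the supremum over $x$ of the distance from the smoothed gradient to $\partial f(x)$ equals 1 for every $\lambda$. The other is descent along solutions of the subgradient inclusion [6]. We use neither.

We ask two questions: 1) for which schedules does this method converge on every instance of (1), and 2) what does the second time scale contribute? Both are answered by the condition

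$$\sum_n\frac{\alpha_n^2}{\lambda_n^2\,(\lambda_n+\mu_n)}<\infty,\qquad \mu_n:=\frac{\alpha_n}{\beta_n}.\tag{2}$$

In effect, averaging adds $\mu_n$ to the length scale below which the algorithm cannot resolve $f$.

Our Lyapunov function interpolates between the heavy-ball energy [15] and a Moreau envelope. Such envelopes were used for stochastic methods in [4], and with momentum in [5]. The interpolation handles the projection and makes the noise cost exactly the summand of (2). The counterexamples place ratchets, an idea from statistical physics [16], along a spiral groove of the kind used in [17].

The contributions are the following.

1. We prove almost sure convergence under (2) and a mild regularity condition on the schedule, for every Lipschitz objective (Theorem 1). The fast step-size may be constant, and the time scales need not be separated.
2. We remove the one-sided Lipschitz assumption from [1, Theorem 3] (Corollary 1).
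3. We prove that (2) is necessary and sufficient for power-law schedules when $d\ge2$ (Theorem 2).
4. We show that regularity of the schedule cannot simply be dropped. In particular, [1, Theorem 4] needs an additional hypothesis (Theorem 3).

## II. Notation

The function $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $\partial f$ is its Clarke subdifferential [18]. We write $\mathcal P_{\mathcal X}$ for the projection, $\mathcal N_{\mathcal X}(x)$ for the normal cone and $\mathbb B(x,r)$ for a closed ball. The vector $U$ and the scalar $W$ are standard Gaussian. Set $f_\lambda(x)=\mathbb Ef(x+\lambda U)$, so that $f_0=f$, and

$$\mathcal S_\lambda=\{x\in\mathcal X:0\in\partial f_\lambda(x)+\mathcal N_{\mathcal X}(x)\},\qquad \mathcal S=\mathcal S_0 .$$

The same subscript denotes Gaussian smoothing of functions of one variable. The *duration* of steps $m,\dots,n-1$ is $t(m,n)=\sum_{j=m}^{n-1}\alpha_j$. Constants $C$ do not depend on the iteration index and may change between lines.

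We use the Robbins–Siegmund theorem [19] in the following form. Let $Y_n,Y_n'\ge0$ be adapted, and suppose $\mathbb E[Y_{n+1}\mid\mathcal F_n]\le Y_n-Y_n'+\gamma_n$ with deterministic summable $\gamma_n\ge0$. Then, almost surely, $Y_n$ converges and $\sum Y_n'<\infty$.

## III. The Two Time-Scale Projected Zeroth-Order Method

Fix $x_0\in\mathcal X$ and $y_0\in\mathbb R^d$. The method of [1] forms

$$\tilde g_n=\frac{F(x_n+\lambda_nU_n,\zeta_n^1)-F(x_n-\lambda_nU_n,\zeta_n^2)}{2\lambda_n}\,U_n\tag{3}$$

and updates

$$y_{n+1}=y_n+\beta_n(\tilde g_n-y_n),\qquad x_{n+1}=\mathcal P_{\mathcal X}(x_n-\alpha_ny_n).\tag{4}$$

The $U_n$ are copies of $U$, the $\zeta_n^i$ are copies of $\zeta$, and all are independent. The parameters $\alpha_n>0$, $\beta_n\in(0,1]$ and $\lambda_n>0$ are deterministic. Let $\mathbb E_n$ denote expectation given $\mathcal F_n=\sigma(U_j,\zeta^1_j,\zeta^2_j:j<n)$. Note that $x_{n+1}$ is $\mathcal F_n$-measurable and that $\alpha_n\le\mu_n$.

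**Assumption 1.** There is $K<\infty$ with $\mathbb E(F(x,\zeta)-f(x))^2\le K$ for all $x\in\mathbb R^d$.

**Assumption 2.** $\sum_n\alpha_n=\infty$, and (2) holds.

**Assumption 3.** The numbers $\delta_n=|\lambda_{n+1}-\lambda_n|+|\sqrt{\mu_{n+1}}-\sqrt{\mu_n}|$ satisfy $\sum_n\delta_n<\infty$ and $\delta_n=o(\alpha_n)$.

**Remark 1.** The summand of (2) is at most $\mu_n\beta_n^2/\lambda_n^2$, so the step-size conditions of [1] imply Assumption 2. Assumption 3 holds for all the power laws of Section V, and also when their smoothing parameter is replaced by a constant. A condition of the type $|\lambda_{n+1}-\lambda_n|=o(\alpha_n)$ already appears in [9].

Under Assumptions 2 and 3, $\lambda_n$ and $\mu_n$ converge to finite limits $\lambda_\infty,\mu_\infty\ge0$. Consequently $\sum\beta_n=\infty$ and $\sum\alpha_n^2/\lambda_n^2<\infty$. Both $\lambda_{n+1}/\lambda_n$ and $\mu_{n+1}/\mu_n$ tend to 1.

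## IV. Almost Sure Convergence of the Method

Assumptions 1–3 are in force through Theorem 1. Put

$$\rho_n=\frac{\lambda_n}{4L},\qquad s_n=\rho_n+2\mu_n,\qquad \gamma_n=\frac{\alpha_n^2}{\lambda_n^2s_n}.$$

Then $s_n$ is bounded and $\sum\gamma_n<\infty$.

### A. Properties of the Estimator and Its Average

The first lemma collects standard facts; compare [10], [20].

**Lemma 1.**

(i) For $\lambda>0$,
$$\nabla f_\lambda(x)=\mathbb E\nabla f(x+\lambda U)=\lambda^{-1}\mathbb E[(f(x+\lambda U)-f(x))U].$$
This gradient is bounded by $L$ and is $(L/\lambda)$-Lipschitz. Also $|f_\lambda-f_{\lambda'}|\le L\sqrt d\,|\lambda-\lambda'|$.

(ii) $\tilde g_n=G_n+M_{n+1}$, where $G_n=\nabla f_{\lambda_n}(x_n)$, $\mathbb E_nM_{n+1}=0$ and
$$\mathbb E_n\|M_{n+1}\|^2\le L^2d(d+2)+Kd/(2\lambda_n^2).$$

(iii) If $z_i\to z$ and $0<\sigma_i\to\sigma\ge0$, then $\operatorname{dist}(\nabla f_{\sigma_i}(z_i),\partial f_\sigma(z))\to0$.

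*Proof.* The two gradient formulas follow by differentiating either factor of the convolution. Differentiating each factor once gives $\nabla^2f_\lambda(x)=\lambda^{-1}\mathbb E[\nabla f(x+\lambda U)U^\top]$, whose norm is at most $L/\lambda$. The last claim of (i) uses $\mathbb E\|U\|\le\sqrt d$.

For (ii), the noiseless part of (3) has mean $G_n$ by symmetry, and norm at most $L\|U_n\|^2$. Given $\mathcal F_n$ and $U_n$, the two oracle errors are independent and centered, with variance at most $K$.

For $\sigma>0$, (iii) is continuity. For $\sigma=0$, Jensen's inequality bounds the distance by $\mathbb E\operatorname{dist}(\nabla f(z_i+\sigma_iU),\partial f(z))$. This tends to zero by upper semicontinuity of $\partial f$ and dominated convergence. ∎

Split $y_n=\bar y_n+e_n$, where $\bar y_0=y_0$, $e_0=0$ and

$$\bar y_{n+1}=(1-\beta_n)\bar y_n+\beta_nG_n,\qquad e_{n+1}=(1-\beta_n)e_n+\beta_nM_{n+1}.$$

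The sequence $\bar y_n$ is bounded by a constant. The sequence $e_n$ may be unbounded under our assumptions, so we control it with a weight.

**Lemma 2.** Let $Z_n=\mu_n^2\|e_n\|^2/s_n$. Then $\sup_n\mathbb EZ_n<\infty$, $\sum_n\beta_n\mathbb E(Z_n+Z_{n+1})<\infty$, and $Z_n\to0$ almost surely.

*Proof.* Both partial derivatives of $\mu^2/(\rho+2\mu)$ are $O(\mu/(\rho+2\mu))$. Hence the weight $\mu_n^2/s_n$ changes in one step by at most $C\delta_n\mu_n/s_n=o(\beta_n)\mu_n^2/s_n$. Moreover,
$$\mathbb E_n\|e_{n+1}\|^2\le(1-\beta_n)\|e_n\|^2+C\beta_n^2/\lambda_n^2.$$
For large $n$, therefore,

$$\mathbb E_nZ_{n+1}\le(1-\beta_n/2)Z_n+C\gamma_n.\tag{5}$$

Taking expectations and summing gives the first two claims. By Robbins–Siegmund, $Z_n$ converges. Its limit is zero because $\sum\beta_n=\infty$. ∎

### B. A Lyapunov Function for the Projected Iterates

Define

$$v_n=\frac{x_{n+1}-x_n}{\alpha_n},\qquad q_n=-\langle y_n,v_n\rangle,\qquad B_\mu(x,y;w)=\tfrac12\|x-w\|^2-\mu\langle y,x-w\rangle .$$

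**Lemma 3.** We have $\|v_n\|^2\le q_n$ and $\|v_n\|\le\|y_n\|$. For every $w\in\mathcal X$,

$$\langle y_n+v_n,x_{n+1}-w\rangle\le0,\tag{6}$$

$$\|v_{n+1}\|\le\|v_n-(y_{n+1}-y_n)\|,\tag{7}$$

$$B_{\mu_n}(x_{n+1},y_{n+1};w)-B_{\mu_n}(x_n,y_n;w)\le-\alpha_n\langle\tilde g_n,x_{n+1}-w\rangle+\alpha_n\mu_nq_n.\tag{8}$$

*Proof.* The projection gives $\nu_n:=-y_n-v_n\in\mathcal N_{\mathcal X}(x_{n+1})$, which is (6). The choice $w=x_n$ yields the first two claims.

Monotonicity of the normal cone gives $\langle\nu_{n+1}-\nu_n,v_{n+1}\rangle\ge0$. This reads $\|v_{n+1}\|^2\le\langle v_n-(y_{n+1}-y_n),v_{n+1}\rangle$, which implies (7).

Since $\mu_n(y_{n+1}-y_n)=\alpha_n(\tilde g_n-y_n)$, the left side of (8) equals
$$\alpha_n\langle v_n+y_n-\tilde g_n,x_{n+1}-w\rangle-\tfrac12\alpha_n^2\|v_n\|^2+\alpha_n\mu_nq_n .$$
Now apply (6). ∎

With $\omega_n=\rho_n^2/s_n^2$, set

$$\mathcal E_n(x,v)=f_{\lambda_n}(x)+\frac{\mu_n}2\|v\|^2,\qquad \Phi_n(x,y)=\min_{w\in\mathcal X}\Big\{f_{\lambda_n}(w)+\frac{B_{\mu_n}(x,y;w)}{\rho_n}\Big\},$$

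$$\Psi_n(x,y,v)=(1-\omega_n)\,\mathcal E_n(x,v)+\omega_n\,\Phi_n(x,y).$$

The problem defining $\Phi_n$ is strongly convex. Its solution $w_n$ at $(x_n,y_n)$ satisfies

$$\langle\rho_n\nabla f_{\lambda_n}(w_n)+\mu_ny_n+w_n-x_n,\;z-w_n\rangle\ge0\qquad(z\in\mathcal X).\tag{9}$$

**Proposition 1.** Let
$$D_n=\frac{\|x_{n+1}-w_n\|^2}{s_n^2}+\frac{\mu_n}{s_n}\big(q_n+\|e_n\|^2\big).$$
Then $\sum_n\alpha_n\mathbb ED_n<\infty$ and $\sum_n|\mu_{n+1}-\mu_n|\,\mathbb E\|y_{n+1}\|<\infty$.

*Proof.* Take $n$ large and drop the index $n$ from the parameters.

**Step 1: the energy.** Square (7), multiply by $\mu/2$ and take conditional expectations:
$$\tfrac\mu2\mathbb E_n\|v_{n+1}\|^2\le\tfrac\mu2\|v_n\|^2-\alpha\langle G_n,v_n\rangle-\alpha q_n+\tfrac{\alpha\beta}2\mathbb E_n\|\tilde g_n-y_n\|^2 .$$
Smoothness gives
$$f_\lambda(x_{n+1})\le f_\lambda(x_n)+\alpha\langle G_n,v_n\rangle+\tfrac{L\alpha^2}{2\lambda}\|v_n\|^2.$$
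Since $\alpha/\lambda\to0$, adding the two bounds yields

$$\mathbb E_n\mathcal E_n(x_{n+1},v_{n+1})\le\mathcal E_n(x_n,v_n)-\tfrac\alpha2q_n+C\alpha\beta(\lambda^{-2}+\|e_n\|^2).\tag{10}$$

**Step 2: the envelope.** Put $r=x_{n+1}-w_n$, so that $w_n-x_n=\alpha v_n-r$. By (9) with $z=x_{n+1}$, followed by (6),
$$\rho\langle\nabla f_\lambda(w_n),r\rangle\ge\|r\|^2+(\mu-\alpha)\langle v_n,r\rangle\ge\|r\|^2-\mu\|v_n\|\|r\| .$$
Also $\rho\|\nabla f_\lambda(w_n)-G_n\|\le\frac14\|w_n-x_n\|\le\frac14(\|r\|+\mu\|v_n\|)$. Therefore
$$\rho\langle G_n,r\rangle\ge\tfrac34\|r\|^2-\tfrac54\mu\|v_n\|\|r\|\ge\tfrac14\|r\|^2-\mu^2q_n .$$
Use the $\mathcal F_n$-measurable point $w_n$ as a candidate in $\Phi_n(x_{n+1},y_{n+1})$. Then (8) gives

$$\mathbb E_n\Phi_n(x_{n+1},y_{n+1})\le\Phi_n(x_n,y_n)-\frac{\alpha\|r\|^2}{4\rho^2}+\frac{\alpha\mu(\rho+\mu)}{\rho^2}q_n.\tag{11}$$

**Step 3: the combination.** We have $1-\omega=4\mu(\rho+\mu)/s^2\in[2\mu/s,4\mu/s]$. After weighting, the last term of (11) equals $\alpha(1-\omega)q_n/4$, which is half of the dissipation supplied by (10). Furthermore, $(\mu/s)\alpha\beta/\lambda^2=\gamma_n$ and $(\mu/s)\alpha\|e_n\|^2=\beta Z_n$. Writing $X_n=(x_n,y_n,v_n)$, we obtain

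$$\mathbb E_n\Psi_n(X_{n+1})\le\Psi_n(X_n)-\tfrac\alpha4D_n+C(\gamma_n+\beta Z_n).\tag{12}$$

**Step 4: changing the parameters.** Let $x\in\mathcal X$ and $\|v\|\le\|y\|$. Write $\Psi_n(x,y,v)$ as
$$f_\lambda(x)+\frac{(1-\omega)\mu}2\|v\|^2+\min_{w\in\mathcal X}\Big\{\omega[f_\lambda(w)-f_\lambda(x)]+\frac{\rho}{2s^2}\|x-w\|^2-\frac{\rho\mu}{s^2}\langle y,x-w\rangle\Big\}.$$
At index $n$ or $n+1$, the minimizer satisfies $\|x-w\|\le C(s+\mu\|y\|)$. To see this, test its optimality condition at $z=x$.

Between these indices, $\rho$ and $f_\lambda$ change by $O(\delta_n)$, and $\mu$ changes by $O(\sqrt\mu\,\delta_n)$. The four coefficients in the display thus change by at most $C\delta_n$ times
$$\frac\mu s,\qquad\frac1s,\qquad\frac1{s^2},\qquad\frac\mu{s^2}+\frac{\sqrt\mu}s,$$
respectively. Using $\mu\le s\le C$ and $\sqrt\mu\|y\|\le1+\mu\|y\|^2$, we get
$$|\Psi_{n+1}-\Psi_n|(x,y,v)+|\mu_{n+1}-\mu_n|\|y\|\le C\delta_n\Big(1+\frac\mu s\|y\|^2\Big).$$
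At $X_{n+1}$ the right side is at most $C(\delta_n+\beta_nZ_{n+1})$. Its expectation is summable by Lemma 2, which proves the second claim.

Finally, $B_\mu\ge-\mu^2\|y\|^2/2$ gives $\Psi_n(X_n)\ge-C(1+Z_n)$. Hence $\mathbb E\Psi_n(X_n)$ is bounded below. Summing the expectations of (12) proves the first claim. ∎

### C. Almost Sure Convergence of the Iterates

**Theorem 1.** Under Assumptions 1–3, $\operatorname{dist}(x_n,\mathcal S_{\lambda_\infty})\to0$ almost surely. In particular, if $\lambda_n\to0$, every accumulation point of $\{x_n\}$ is almost surely a Clarke stationary point of (1).

*Proof.* We show that the iterates spend only a finite total duration near any non-stationary point. A crossing argument in the style of [21] then finishes the proof.

Almost surely, $Z_n\to0$ and both series of Proposition 1 converge without expectations. The $L^2$-bounded martingales $\sum\alpha_nM_{n+1}$ and $\sum\alpha_n\langle M_{n+1},x_{n+1}\rangle$ also converge almost surely. Fix a sample path with these properties. Since $s_n$ is bounded, $\sum\alpha_n\mu_nq_n<\infty$.

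**Step 1: oscillation bounds.** By Cauchy–Schwarz, for $n\ge m$,

$$\|x_n-x_m\|^2\le\Big(\sum_{j=m}^{n-1}\beta_j\Big)\sum_{j\ge m}\alpha_j\mu_jq_j.\tag{13}$$

We claim also that, uniformly in $n\ge m$ as $m\to\infty$,

$$\|x_n-x_m\|^2\le C\,t(m,n)+o(1).\tag{14}$$

If $\mu_\infty>0$, this follows from (13). If $\mu_\infty=0$, sum (8) with $w=x_m$. The terms containing $G_j$ contribute at most $C\,t(m,n)$. The martingale terms, the terms $\alpha_j\mu_jq_j$ and the changes of $\mu_j$ are controlled by tails of convergent series. Since $Z_n\to0$ gives $\mu_n\|y_n\|\to0$, (14) follows.

**Step 2: a direction of descent.** Suppose that an accumulation point $\bar x$ is not in $\mathcal S_{\lambda_\infty}$. By the minimax theorem, there are $z\in\mathcal X$ and $c_0>0$ such that $\langle g,\bar x-z\rangle\ge3c_0$ for all $g\in\partial f_{\lambda_\infty}(\bar x)$. By Lemma 1(iii), there is $\epsilon>0$ such that, for large $j$,

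$$\langle G_j,x-z\rangle\ge2c_0\qquad\text{whenever }x_j,x\in\mathbb B(\bar x,2\epsilon).\tag{15}$$

Fix a large $T$. Given a large $n$ with $x_n\in\mathbb B(\bar x,\epsilon)$, choose $m$ with $\sum_{j=m}^{n-1}\beta_j\in[T,T+1]$. Then $m\to\infty$ with $n$, and (13) places $x_m,\dots,x_n$ in $\mathbb B(\bar x,2\epsilon)$.

The vector $\bar y_n$ is a convex combination of $G_m,\dots,G_{n-1}$ and $\bar y_m$, with weight at most $e^{-T}$ on $\bar y_m$. Hence $\langle\bar y_n,x_n-z\rangle\ge c_0$ if $T$ is large enough.

**Step 3: the contradiction.** For these $n$, use (9) and $\rho_n\|\nabla f_{\lambda_n}(w_n)-G_n\|\le\frac14\|w_n-x_n\|$ to obtain
$$c_0(\rho_n+\mu_n)\le\langle\rho_nG_n+\mu_n\bar y_n,x_n-z\rangle\le C\big(\|w_n-x_n\|+\mu_n\|e_n\|\big)\le Cs_n\sqrt{D_n}.$$
Thus $D_n$ is bounded away from zero at late visits to $\mathbb B(\bar x,\epsilon)$. It follows that the sum of $\alpha_n$ over all visits is finite.

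However, by (14) and $\sum\alpha_n=\infty$, every late visit to $\mathbb B(\bar x,\epsilon/2)$ starts a stay in $\mathbb B(\bar x,\epsilon)$ whose duration exceeds a fixed positive number. Such visits occur arbitrarily late, which is a contradiction. Compactness of $\mathcal X$ completes the proof. ∎

**Corollary 1.** Let $\lambda_n\equiv\lambda>0$, let Assumption 1 hold, and let $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Suppose that either

(a) Assumption 3 holds, or

(b) $\mu_n\to0$ and $\sum\beta_n^2<\infty$.

Then $\operatorname{dist}(x_n,\mathcal S_\lambda)\to0$ almost surely. For each $\epsilon>0$ there is $\lambda^*>0$, depending only on $f$, $\mathcal X$ and $\epsilon$, with the following property: if $\lambda\le\lambda^*$, then almost surely $\operatorname{dist}(x_n,\mathcal S)<\epsilon$ for all large $n$.

*Proof.* Case (a) is Theorem 1. In case (b) we use a tracking argument of the type in [22]. Put $\Delta_n=y_n-G_n$. For large $n$, Lemma 3 and smoothness give
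$$f_\lambda(x_{n+1})\le f_\lambda(x_n)-\tfrac12\alpha_n\|v_n\|^2+\alpha_n\|\Delta_n\|^2 .$$
From $\Delta_{n+1}=(1-\beta_n)\Delta_n+(G_n-G_{n+1})+\beta_nM_{n+1}$ we get
$$\mathbb E_n\|\Delta_{n+1}\|^2\le(1-\beta_n)\|\Delta_n\|^2+C\alpha_n\mu_n\|v_n\|^2+C\beta_n^2 .$$
Add the two inequalities and apply Robbins–Siegmund. Almost surely, $\Delta_n$ is bounded and $\sum\alpha_n(\|v_n\|^2+\|\Delta_n\|^2)<\infty$. In particular $v_n$ is bounded, which replaces (14).

Near a non-stationary point, (15) and (6) give
$$2c_0\le\langle G_n,x_{n+1}-z\rangle\le C(\|v_n\|+\|\Delta_n\|).$$
The contradiction of Step 3 follows.

For the last claim, let $z_i\in\mathcal S_{\sigma_i}$ with $\sigma_i\to0$ and $z_i\to z$. Lemma 1(iii) and closedness of the graph of $\mathcal N_{\mathcal X}$ give $z\in\mathcal S$. By compactness, $\mathcal S_\lambda$ lies within $\epsilon/2$ of $\mathcal S$ for all small $\lambda$. ∎

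Case (b) covers every schedule allowed in [1, Theorem 3], with no one-sided Lipschitz assumption.

## V. Sharpness of the Assumptions

Consider the power laws

$$\alpha_n=\frac{\alpha_0}{(n+1)^a},\qquad\beta_n=\frac{\beta_0}{(n+1)^b},\qquad\lambda_n=\frac{\lambda_0}{(n+1)^c},\tag{16}$$

with $0\le b\le a\le1$, $c>0$, $\alpha_0,\lambda_0>0$ and $0<\beta_0\le1$. For these, (2) is equivalent to

$$2(a-c)-\min\{c,\,a-b\}>1.\tag{17}$$

**Theorem 2.** Fix $d\ge2$ and a schedule (16). The following are equivalent.

(i) Condition (17) holds.

(ii) For every Lipschitz $f$, compact convex $\mathcal X$, oracle satisfying Assumption 1 and initial state, $\operatorname{dist}(x_n,\mathcal S)\to0$ almost surely.

**Theorem 3.** Let $\alpha_n=\frac12(n+1)^{-1}$ and $\beta_n=\frac12(n+1)^{-3/4}$. There are a deterministic sequence $\lambda_n\to0$ with $\sum\beta_n^2/\lambda_n^2<\infty$, and a planar instance with exact function values, for which $\{x_n\}$ has a non-stationary accumulation point with positive probability.

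**Remark 2.** Condition (17) says that $2a-3c>1$ or $a+b-2c>1$, whereas [1] requires $2b-2c>1$. For example, take $a=1$.

- If $c=1/4$, every $b\in[0,1]$ works, while [1] requires $b>3/4$.
- If $c=2/5$, convergence is guaranteed exactly when $b>4/5$, while [1] requires $b>9/10$.

The second example shows that the Kiefer–Wolfowitz condition $2(a-c)>1$ is insufficient. It also shows that a vanishing $\beta_n$ can secure convergence where no constant $\beta_n$ can.

Theorem 1 gives (i)⇒(ii). For the converse, examples in dimension one or two suffice. They extend to higher dimensions by taking the product of $\mathcal X$ with a cube whose coordinates the oracle ignores.

### A. Failure When $2(a-c)\le1$

Take $f(x)=|x|$, $\mathcal X=[-1,1]$ and $x_0=y_0=0$, so that $\mathcal S=\{0\}$. Suppose, for a contradiction, that $x_n\to0$ almost surely for every oracle of variance at most $K$. The constant $K\ge1$ is chosen below.

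We construct radii $1=\varrho_1>\varrho_2>\cdots\to0$ and oracles $F_k$ of variance at most $K$ that are exact on $[-\varrho_k,\varrho_k]$. Start with $F_1=f$.

Under $F_k$, both $x_n$ and $\lambda_nU_n$ tend to zero. Eventually all queries lie in $[-\varrho_k,\varrho_k]$, and then $|\tilde g_n|\le U_n^2$. Markov's inequality gives $\liminf_n\mathbb P(|y_n|\le3)\ge1/2$.

For a large integer $N$, modify $F_k$ on $[-\varrho_k,\varrho_k]$ by an independent error. It equals $\pm\sqrt{KN}$ with probability $1/(2N)$ each, and zero otherwise. Draw this error for every query, whether or not it is used. Let $\tau$ be the first step with a nonzero draw. The two runs agree before step $\tau$, and $\tau$ is independent of the run under $F_k$. So, for large $N$, the following hold together with probability at least an absolute constant $p_0>0$:

- $N\le\tau\le2N$, and exactly one draw at step $\tau$ is nonzero;
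- both queries of that step lie in $[-\varrho_k,\varrho_k]$;
- $1\le|U_\tau|\le2$ and $|y_\tau|\le3$.

Put $Y=\beta_N\sqrt{KN}/\lambda_N$. On this event, $|y_{\tau+1}|\ge c_1Y-7$. Also $Y\ge c_2\sqrt K$, because $b-c\le1/2$. Here and below, $c_i>0$ depend only on the schedule.

Let $l=\lceil\epsilon/\beta_N\rceil\le C\epsilon N+1$ for a small $\epsilon>0$. For $\tau<j\le\tau+l$, the variable $y_j$ is the sum of three terms:

- $\Pi_jy_{\tau+1}$, where $\Pi_j=\prod_{\tau<i<j}(1-\beta_i)\ge1-\epsilon$;
- a gradient term of modulus at most 1;
- the noise term $\Pi_j\sum_{\tau<i<j}\beta_iM_{i+1}/\Pi_{i+1}$.

By Doob's inequality, the maximal modulus of the noise term has conditional second moment at most $C(\epsilon+1/N)Y^2$, with $C$ independent of $K$. Choose $\epsilon$ small and then $K$ large. With conditional probability at least $1/2$, all these $y_j$ have the same sign and modulus at least $c_1Y/4$. In that case
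$$\sum_{j=\tau+1}^{\tau+l}\alpha_j|y_j|\ge c_3\epsilon\sqrt{KN}\,\alpha_N/\lambda_N\ge c_4\epsilon\sqrt K\ge2.$$
Thus the iterates hit $\{-1,1\}$ during $[N,3N]$ with probability at least $p_0/2$.

Fix such an $N=N_k\ge k$. The queries have bounded conditional densities. We can therefore choose $\varrho_{k+1}\le\varrho_k/2$ so that the probability of any query in $[-\varrho_{k+1},\varrho_{k+1}]$ by step $3N_k$ is at most $p_0/4$. Define $F_{k+1}$ by removing the new error on that interval.

The limiting oracle has variance at most $K$ and agrees with the $k$th modified oracle outside $[-\varrho_{k+1},\varrho_{k+1}]$. Under it, the iterates hit $\{-1,1\}$ during each $[N_k,3N_k]$ with probability at least $p_0/4$. They therefore do so infinitely often with probability at least $p_0/4$, a contradiction.

### B. A Spiral Groove

From now on $\alpha_n,\beta_n$ are power laws with $b<a$ and $a>1/2$. Either $\lambda_n$ is a power law with $2(a-c)>1$, or the oracle is exact. In both cases, Lemma 1 gives a deterministic bound $\mathbb E_n\|M_{n+1}\|^2\le\Sigma_n$ with $\sum\alpha_n^2\Sigma_n<\infty$ and $\sup\alpha_n\Sigma_n<\infty$.

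Take $\mathcal X=\mathbb B(0,3)\subset\mathbb R^2$. We analyze the recursion without projection. The paths we exhibit stay inside $\mathcal X$, so they are also paths of (4). The variable $z_n=x_n-\mu_ny_n$ obeys

$$z_{n+1}=z_n-\alpha_n\tilde g_n+(\mu_n-\mu_{n+1})y_{n+1}.\tag{18}$$

**Lemma 4.** Start the recursion at any index $m_*$ with $\|y_{m_*}\|\le1$. For $m\ge m_*$,
$$\mathbb E\sum_{j\ge m}(\mu_j-\mu_{j+1})\|y_{j+1}\|\le C\sqrt{\mu_m}.$$
For each $\varepsilon>0$ there is $m(\varepsilon)$, depending only on $\varepsilon$, $L$ and $(\alpha_n,\beta_n,\Sigma_n)$, such that with probability at least $1-\varepsilon$,

$$\alpha_m\le\varepsilon,\qquad\mu_m\|y_m\|\le\varepsilon,\qquad\Big\|x_n-x_m+\sum_{j=m}^{n-1}\alpha_jG_j\Big\|\le\varepsilon\tag{19}$$

for all $n\ge m\ge\max\{m(\varepsilon),m_*\}$.

*Proof.* Split $y_n=\bar y_n+e_n$ from index $m_*$. We have
$$\mathbb E\|e_{n+1}\|^2\le(1-\beta_n)\mathbb E\|e_n\|^2+C\beta_n/\mu_n.$$
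Since $\mu_n$ decreases, induction gives $\mathbb E\|e_n\|^2\le C/\mu_n$. The first claim follows by summation.

The process $\mu_n^2\|e_n\|^2+\sum_{j\ge n}\alpha_j^2\Sigma_j$ is a nonnegative supermartingale whose mean tends to zero. Hence $\sup_{n\ge m}\mu_n\|y_n\|\to0$ in probability. By Doob's inequality, the same holds for $\sup_{n\ge m}\|\sum_{j=m}^{n}\alpha_jM_{j+1}\|$. These bounds have the stated uniformity. Summing (18) gives (19). ∎

In polar coordinates with unwound angle $\theta>0$, put $u=\|x\|-1-e^{-\theta}$. The *groove* is $\mathcal C=\{|u|<e^{-\theta}/2\}$. Its turns are disjoint, so $\theta$ and $u$ are well defined on it. *Lap $k$* is the part with $2\pi k\le\theta<2\pi(k+1)$.

Let $\chi$ be $2\pi$-periodic, zero on $[-\frac34,\frac34]$, one on $[1,2\pi-1]$ and linear in between. Then

$$\tfrac12\cos\theta+\chi(\theta)\ge\tfrac12\cos1>\tfrac14.\tag{20}$$

Fix $\Lambda>0$ and a nonnegative 1-periodic Lipschitz function $\psi$. Let $k_0$ be large, depending on $\Lambda$ and $\psi$, and put $\eta_k=e^{-4\pi(k+1)}$. Given tooth lengths $0<\ell_k\le\eta_k$, define
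$$h(\theta)=\ell_k\,\chi(\theta)\,\psi(\theta/\ell_k)\quad\text{on lap }k\ge k_0,\qquad h(\theta)=(1-\theta)_+\quad\text{for }\theta<2\pi k_0 .$$
With $x^{(2)}$ denoting the second coordinate, the objective is

$$f(x)=-\Lambda\Big[\tfrac12x^{(2)}+\mathbf 1_{\mathcal C}(x)\big(\tfrac12e^{-\theta}-|u|-h(\theta)\big)_+\Big].\tag{21}$$

The second term is continuous on the plane. Where it is positive, it is locally Lipschitz with a uniform constant. So $f$ is $L$-Lipschitz, with $L$ depending only on $\Lambda$ and $\psi$.

Near $(1,0)$ we have $h=0$ in the groove, and $\nabla u\to(1,0)$ as $x\to(1,0)$. Every element of $\partial f(1,0)$ therefore has second coordinate $-\Lambda/2$. Hence $(1,0)\notin\mathcal S$.

Let $\mathcal C'=\{|u|\le e^{-\theta}/8,\ \theta\ge2\pi k_0-\frac12\}$. For $x\in\mathcal C'$ and a vector $w$ with radial and tangential components $w_r,w_\theta$,
$$\frac{f(x+w)-f(x)}\Lambda=-\tfrac12w^{(2)}+|u+w_r|-|u|+h(\theta+w_\theta)-h(\theta)+O\big(e^{-\theta}\|w\|+e^\theta\|w\|^2\big).$$
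For $\|w\|\le e^{-\theta}/20$, this follows by linearizing $u$ and $\theta$. For larger $w$, it follows from Lipschitz continuity. Lemma 1(i) now gives

$$\begin{aligned}-\Lambda^{-1}\langle\nabla f_\lambda,\nabla\theta\rangle&=\tfrac12\cos\theta-h_\lambda'(\theta)+O(e^{-\theta}+\lambda e^\theta),\\-\Lambda^{-1}\langle\nabla f_\lambda,\nabla u\rangle&=\tfrac12\sin\theta-\mathbb E\operatorname{sign}(u+\lambda W)+O(e^{-\theta}+\lambda e^\theta).\end{aligned}\tag{22}$$

Call $-\langle G_n,\nabla\phi(x_n)\rangle$ the *drift* of $\phi$ at step $n$. Let $x^\circ$ be the point with $u=0$ and $\theta=2\pi k_0$. Write $\theta_n$ for the angle of $x_n$, continued along the path.

**Lemma 5.** Let $m_{k_0}<m_{k_0+1}<\cdots$ satisfy, for every $k\ge k_0$,

$$\lambda_n\le\eta_k\quad(n\ge m_k),\qquad\ell_k\le\eta_k\lambda_n\quad(m_{k_0}\le n<m_{k+1}).\tag{23}$$

Consider a path with $\|x_{m_{k_0}}-x^\circ\|\le\eta_{k_0}$ on which, for every $k\ge k_0$, (19) holds from $m_k$ onward with $\varepsilon=\eta_k$. Then, for $n\ge m\ge m_{k_0}$ and $k\ge k_0$:

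(a) $x_n\in\mathcal C'$, with groove angle $\theta_n$;

(b) $\theta_n\le2\pi k+\pi+\frac12$ if $n\le m_{k+1}$;

(c) if $\theta_m\ge2\pi k-\frac14$ and $t(m,n)\ge10/\Lambda$, then $\theta_n\ge2\pi k+\frac14$.

*Proof.* Let $\phi$ be one of $\pm\theta$ or $e^{-\theta}/8\pm u$. Suppose that (19) holds from $m$ onward with $\varepsilon\le\eta_{k_0}$. Suppose also that, at steps $m,\dots,n-1$, the iterate is in $\mathcal C'$ and the drift of $\phi$ is at least $\Lambda/5$. Then

$$\phi(x_n)-\phi(x_m)\ge\tfrac{\Lambda}{10}\,t(m,n)-C\varepsilon.\tag{24}$$

To see this, cut the steps into at most $1+t(m,n)/\sqrt\varepsilon$ blocks of duration at most $2\sqrt\varepsilon$. On each block the displacement is $O(\sqrt\varepsilon)$. By (19) and Taylor's formula, the increment of $\phi$ equals the $\alpha_j$-weighted sum of the drifts, up to $O(\varepsilon)$. Summing over blocks gives (24).

Consider the path before the first failure of (a) or (b). For $m_k\le n<m_{k+1}$, (b) gives $\eta_k\le e^{-2\theta_n}$. The errors in (22) are thus $O(e^{-2\pi k_0})$, and each step has length $O(e^{-2\theta_n})$. For large $k_0$, the drift of $\phi$ is at least $\Lambda/5$ in each of the following bands.

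1. The band $e^{-\theta}/16\le|u|\le e^{-\theta}/8$, with $\phi=e^{-\theta}/8-|u|$. Here the smoothed sign differs from $\operatorname{sign}u$ by $O(\lambda_ne^\theta)$.
2. The band $|\theta-2\pi k|\le\frac12$, with $\phi=\theta$. Here $h'_{\lambda_n}=O(\lambda_n)$.
3. The band $0\le\theta-2\pi k-\pi\le\frac12$ at steps $n<m_{k+1}$, with $\phi=-\theta$. Here $|h(\theta+t)|\le C(\ell_k+t^2)$, so $|h'_{\lambda_n}|\le C(\ell_k/\lambda_n+\lambda_n)$. This is small by (23).

Apply (24) from the time of entry into a band. During that stay, $\phi$ can fall by only $O(e^{-2\theta})$, where $\theta$ is the angle at entry. This is much less than the width of the band there.

The first band therefore prevents an exit through the sides of $\mathcal C'$. The second prevents an exit through its initial end, and the third prevents a failure of (b). So (a) and (b) never fail.

For (c), (24) shows that a path in the second band with angle at least $2\pi k-\frac14$ leaves it forward within duration $10/\Lambda$. Once beyond that band, it can never return below $2\pi k+\frac14$. ∎

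It now suffices to show that $\theta_n\to\infty$ with positive probability, among paths as in Lemma 5. Indeed, on such paths $\|x_n\|\to1$ and the steps vanish, so $(1,0)$ is an accumulation point.

The starting condition can be arranged by taking $x_0=x^\circ$ and $y_0=0$. With positive probability, all $U_n$ with $n<m_{k_0}$ are arbitrarily small and, for the oracles below, all errors at those steps vanish. Then $\|\tilde g_n\|\le L\|U_n\|^2$, so the state at step $m_{k_0}$ is arbitrarily close to $(x^\circ,0)$. We condition on such a state from now on.

### C. Failure When $2(a-c)>1$ and (17) Does Not Hold

The mechanism is as follows. A rare oracle error throws the iterate over the short steep side of a tooth, and the drift then carries it to the next tooth.

**Step 1: the teeth.** For small $\kappa>0$, let $\psi(0)=0$, and let $\psi$ have slope $(1-\kappa)/\kappa$ on $(0,\kappa)$ and slope $-1$ on $(\kappa,1)$. Choose a smooth nondecreasing function $H$ such that:

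- $H(\xi+1)=H(\xi)+1$;
- $H=0$ on $[-\kappa,2\kappa]$, and $H(3\kappa)=1-\kappa$;
- $H'>0$ outside $[-\kappa,2\kappa]+\mathbb Z$.

Put $\mathcal J_\sigma(\xi)=\mathbb EH(\xi+\sigma W)-H(\xi)$. We have $|H-\lceil\cdot\rceil|\le1$ everywhere, and $|H-\lceil\cdot\rceil|\le\kappa$ outside $[0,3\kappa]+\mathbb Z$. By symmetry, $\mathbb E\lceil\sigma W\rceil=\frac12$.

Hence $\mathcal J_\sigma=\frac12+O(\kappa)$ on $\{H'=0\}$, uniformly for $\sigma\in[\frac14,2]$. Fix $\kappa$ so that this is at least $\frac13$. By periodicity and compactness, there is $B_0>0$ with

$$B_0H'(\xi)+\mathcal J_\sigma(\xi)\ge\tfrac14\qquad(\xi\in\mathbb R,\ \tfrac14\le\sigma\le2).\tag{25}$$

Set $\Lambda=600B_0/\alpha_0$. This fixes $L$.

**Step 2: the oracle.** Let $R\ge 1$ be a large constant, depending only on the choices above. To lap $k$ we assign an integer $N=N_k$ and put
$$\ell=\ell_k=R(\lambda_N+\mu_N),\qquad A=\frac{2\ell\lambda_N}{\alpha_N},\qquad p=\frac{20}{N\ell}.$$
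A query in lap $k$ receives the error $\pm A$ with probability $p/2$ each, and zero otherwise. Queries outside the laps $k\ge k_0$ are exact. The variance is
$$A^2p=80R\,\frac{\lambda_N^2(\lambda_N+\mu_N)}{N\alpha_N^2}.$$
This is bounded in $N$ precisely because (17) fails. So Assumption 1 holds with a $K$ independent of the choice of the $N_k$. Since $2(a-c)>1$,

$$\ell,\quad p,\quad\alpha_N/\ell,\quad N\alpha_N^2/\ell\ \longrightarrow\ 0\qquad(N\to\infty).\tag{26}$$

**Step 3: crossing one lap.** Let $\mathcal A_k$ be the part of $\mathcal C'$ with $\frac14\le\theta-2\pi k\le2\pi-\frac14$. Let $E$ be the event that $x_n\in\mathcal A_k$ for all $N\le n\le2N$.

*Claim.* For fixed $k$, $\mathbb P(E)\to0$ as $N\to\infty$, uniformly in the choices made for the other laps.

Below, sums run over $N\le n<2N$, and $o_{\mathbb P}(1)$ denotes a term tending to zero in probability. Both $\max\lambda_n\|U_n\|$ and $\max\|z_n-x_n\|$ over $[N,2N]$ are $o_{\mathbb P}(1)$, the latter by Lemma 4. After discarding an event of vanishing probability, all queries on $E$ therefore lie in lap $k$. Then (18) becomes
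$$z_{n+1}=z_n-\alpha_n(G_n+M'_{n+1})+J_n+(\mu_n-\mu_{n+1})y_{n+1}.$$
Here $G_n+M'_{n+1}$ is the noiseless estimator, of norm at most $L\|U_n\|^2$. The jump is $J_n=\ell\sigma_n\iota_nU_n$, where
$$\sigma_n=\frac{\alpha_n\lambda_N}{\alpha_N\lambda_n}\in[\tfrac12,1].$$
The variable $A\iota_n$ is the difference of the two lap-$k$ errors, which we draw at every step. Thus $J_n$ is independent of $\mathcal F_n$, $\mathbb P(|\iota_n|=1)=2p(1-p)$ and $\mathbb P(|\iota_n|=2)\le p^2$.

Extend the angle from a neighborhood of $\mathcal A_k$ to a smooth function $\tilde\theta$ on the plane, with first and second derivatives bounded independently of $k$. Put $V=\ell H(\tilde\theta/\ell)$ and $\xi_n=\tilde\theta(z_n)/\ell$. Then $\|\nabla V\|\le C$, $\|\nabla^2V\|\le C/\ell$ and $|V-\tilde\theta|\le C\ell$. On $E$,

$$V(z_{2N})-V(z_N)=\sum_n\Big(\mathbb E_n[V(z_n+J_n)-V(z_n)]-\alpha_n\langle\nabla V(z_n),G_n\rangle\Big)+o_{\mathbb P}(1).\tag{27}$$

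The omitted terms vanish by (26) and Lemma 4, as follows.

- The Taylor remainders have expected total size $O(N\alpha_N^2/\ell+N\alpha_Np)$.
- The terms containing $\mu_n-\mu_{n+1}$ have expected total size $O(\sqrt{\mu_N})$.
- The martingales generated by $M'_{n+1}$ and by $J_n$ have variances $O(N\alpha_N^2)$ and $O(Np\ell^2)=O(\ell)$.

Linearizing $\tilde\theta$ and using $2p\ell=40/N$ gives
$$\mathbb E_n[V(z_n+J_n)-V(z_n)]=\frac{40}N\big(\mathcal J_{\sigma_n/\|z_n\|}(\xi_n)+o(1)\big).$$

Call step $n$ *good* if $\mu_n\|y_n\|\le\kappa\ell/4$. Suppose $n$ is good and $H'(\xi_n)>0$. Then the angle of $x_n$ is at distance at least $\kappa\ell/2\ge\kappa R\lambda_n/2$ from the steep intervals $\ell([0,\kappa]+\mathbb Z)$. Off those intervals, $h'=-\chi+O(\ell)$ in lap $k$. For large $R$, $k_0$ and $N$, (20) and (22) therefore give $-\langle\nabla\tilde\theta(z_n),G_n\rangle\ge\Lambda/5$.

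Since $\alpha_n\ge\alpha_0/(3N)$, we have $\alpha_n\Lambda/5\ge40B_0/N$. By (25), each good step contributes at least $(10-o(1))/N$ to (27). Every other step contributes at least this amount minus $C_1\alpha_n$, where $C_1$ does not depend on $R$.

It remains to bound the total duration of the bad steps. For $n\ge N$, split $y_n=\hat y_n+e_n'+e_n''$. Here $\hat y_n$ and $e'_n$ are the averages of $G_j$ and $M'_{j+1}$ started from zero at $N$, and
$$e''_N=y_N,\qquad e''_{n+1}=(1-\beta_n)e''_n-J_n/\mu_n .$$
If $R\ge8L/\kappa$, then $\mu_n\|\hat y_n\|\le\kappa\ell/8$. At a bad step, one of $\mu_n\|e_n'\|$ and $\mu_n\|e_n''\|$ thus exceeds $\kappa\ell/16$.

Since $\mathbb E\|e_n'\|^2\le C\beta_N$, Chebyshev's inequality bounds the expected duration of the steps of the first kind by $CN\alpha_N^2/\ell\to0$.

For the second kind, sum the inequality $\mu_{n+1}\|e''_{n+1}\|\le\mu_n\|e_n''\|-\alpha_n\|e_n''\|+\|J_n\|$. The sum $\sum\|J_n\|$ has mean at most $40\sqrt2$ and variance $O(\ell)$, so
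$$\sum_n\alpha_n\|e_n''\|\le\mu_N\|y_N\|+\sum_n\|J_n\|\le60+o_{\mathbb P}(1).$$
Each step of the second kind has $\|e_n''\|>\kappa R/16$. Their total duration is therefore at most $960/(\kappa R)+o_{\mathbb P}(1)$.

Choose $R\ge960C_1/\kappa$. Then (27) is at least $9-o_{\mathbb P}(1)$ on $E$. Its left side is at most $2\pi+o_{\mathbb P}(1)$ on $E$. This proves the claim.

**Step 4: infinitely many laps.** Choose increasing indices $m_k\ge m(\eta_k)$ with $\lambda_{m_k}\le\eta_k$. They do not depend on the $N_k$, because $L$ and $K$ do not. Next choose the $N_k$ successively, so large that:

- (23) holds and $p<1$;
- the event of the claim has probability at most $2^{-k}$;
- $t(m_{k_0},N_{k_0})\ge10/\Lambda$, and $t(2N_{k-1},N_k)\ge10/\Lambda$ for $k>k_0$.

With probability at least $1-\sum_{k\ge k_0}(\eta_k+2^{-k})>0$, Lemma 5 applies and none of the events of the claim occurs.

On such a path, suppose that $\theta_n\ge2\pi k+\frac14$ for all $n\ge N_k$. This holds for $k=k_0$ by Lemma 5(c). The path cannot stay in $\mathcal A_k$ throughout $[N_k,2N_k]$, so $\theta_n>2\pi(k+1)-\frac14$ at some step of that interval. Lemma 5(c) then gives the same statement for $k+1$. Hence $\theta_n\to\infty$. Together with Section V-A, this proves Theorem 2. ∎

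### D. Failure Under an Oscillating Smoothing Parameter

*Proof of Theorem 3.* Let $g$ be the even 1-periodic function with values $-1$, $23$ and $-20$ on $(0,0.3)$, $(0.3,0.4)$ and $(0.4,0.5)$. It has mean zero. Its first cosine coefficient is a positive multiple of
$$43\sin(0.8\pi)-24\sin(0.6\pi)>0.$$

For small $\sigma_1>0$, the smoothed function $g_{\sigma_1}$ is negative on $I_1=[-0.29,0.29]$. For large $\sigma_2$, the first harmonic dominates, so $g_{\sigma_2}$ is negative on $I_2=[0.26,0.74]$. Let $\psi$ be a nonnegative primitive of a large multiple of $g$, so that $\psi'_{\sigma_i}\le-1$ on $I_i+\mathbb Z$ for $i=1,2$.

Use (21) with this $\psi$, with $\Lambda=1$ and $\ell_k=e^{-k^3}$, and with the exact oracle. The index $m(\varepsilon)$ of Lemma 4 then does not depend on $\{\lambda_n\}$.

For $k\ge k_0-1$, choose increasing indices $m_{k+1}\ge m(\ell_k^2)$ with $\sum_{n\ge m_{k+1}}\beta_n^2\le2^{-k}\ell_k^2$. Space them so that $[m_{k+1},m_{k+2})$ splits into at least $20/\ell_k$ phases, each of duration at least 1. On these phases, let $\lambda_n$ alternate between $\sigma_1\ell_k$ and $\sigma_2\ell_k$. Set $\lambda_n=1$ before $m_{k_0}$.

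Then $\lambda_n\to0$, $\sum\beta_n^2/\lambda_n^2<\infty$, and (23) holds for large $k_0$. With positive probability, (19) holds from each $m_{k+1}$ onward with $\varepsilon=\ell_k^2\le\eta_{k+1}$. On this event Lemma 5 applies.

For $k\ge k_0$ and $\frac18\le\theta-2\pi k\le2\pi-\frac18$,
$$h'_{\sigma_i\ell_k}(\theta)=\chi(\theta)\,\psi'_{\sigma_i}(\theta/\ell_k)+O(\ell_k).$$
By (20) and (22), the drift of $\theta$ in a phase of type $i$ is at least $1/5$ wherever $\theta/\ell_k\in I_i+\mathbb Z$ in this range. The error in (24) is now $O(\ell_k^2)$. For integers $j$ corresponding to this part of the lap, it follows that:

- a phase of type 1 that starts with $\theta/\ell_k\ge j-0.28$ ends with $\theta/\ell_k\ge j+0.28$;
- a phase of type 2 that starts with $\theta/\ell_k\ge j+0.28$ ends with $\theta/\ell_k\ge(j+1)-0.28$.

Each pair of phases thus gains one tooth. A path with $\theta\ge2\pi k+\frac14$ at step $m_{k+1}$ reaches $2\pi(k+1)-\frac14$ with more than ten phases to spare. By Lemma 5(c), it has $\theta\ge2\pi(k+1)+\frac14$ at step $m_{k+2}$. The same lemma starts the induction at $k=k_0$. Hence $\theta_n\to\infty$, and the non-stationary point $(1,0)$ is an accumulation point. ∎

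## VI. Conclusion

Condition (2) guarantees almost sure convergence of the two time-scale zeroth-order method on every Lipschitz problem with bounded-variance function values, provided the schedule varies regularly. For power laws with diminishing smoothing in dimension at least two, it describes the convergence region exactly. For constant smoothing, no assumption on the objective beyond Lipschitz continuity is needed.

Our necessity proof is confined to power laws and uses rare, large oracle errors. It remains open whether (2) is necessary for all regular schedules, and how much the region grows when the noise is light-tailed.
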